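# Speed Limit for Speciation in Diffusion Models with Constant Non-Reversible Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu and Tang showed that an anti-symmetric perturbation $Q$ of the Ornstein–Uhlenbeck drift $(I+Q)U$ can shorten the speciation time of a diffusion model. We determine how short it can be made when $U$ is fixed and $Q$ is constant in time but arbitrarily large. Suppose that the nonzero eigenvalues of the class signal have a common large order $\Lambda$. Then the shortest speciation time is $\ln\Lambda/(2r_*)+O(\ln\ln\Lambda)$, where $r_*$ is the largest mean curvature of $U$ on a subspace containing the whitened signal. The error is uniform in the dimension when the spectrum of $U$ stays in a compact subset of $(0,\infty)$. The rate $r_*$ can exceed the optimal spectral gap $\operatorname{Tr}U/d$ by an arbitrary factor. For two classes in fixed dimension, under a non-resonance condition, we find the shortest time up to $o(1)$, which gives the exact value of the non-normal transient gain. For high-dimensional two-class Gaussian mixtures with a delocalized mean and bounded, convergent spectral data, a perturbation of bounded rank and norm comes within any fixed factor of the optimum. It moves the entropic collapse time by only $O(1/d)$.

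## I. Introduction

A trajectory of a generative diffusion model commits to a class of data at the *speciation time* $t_S$, and to a single training point at the *collapse time* $t_C$ [1, 2]. Both times depend on the forward noising process. Lu and Tang [3] proposed to control them through the drift

$$A=(I+Q)U,\qquad U=U^\top\succ0,\qquad Q=-Q^\top . \tag{1}$$

The potential $U$ determines the stationary Gaussian law, and $Q$ adds a circulation that preserves it.

Their choice of $Q$ comes from Lelièvre, Nier and Pavliotis [4], who proved that the largest spectral gap in the family (1) is $\operatorname{Tr}U/d$. In the experiments of [3], however, a simple dense matrix gives a shorter speciation time than these gap-optimal designs. The authors attribute this to non-normal transients. This raises a question that they do not pursue: **for given data and a given potential, what is the shortest speciation time that a constant circulation can produce?**

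The spectral gap measures the decay of the worst initial vector, whereas speciation depends only on the directions that separate the classes. A circulation can confine these directions to an invariant subspace in which they share the damping of the stiffest modes. This suggests the rate

$$r_*=\max_{V\supseteq \mathcal W}\frac{\operatorname{Tr}(P_VU)}{\dim V}, \tag{2}$$

where $\mathcal W$ is the whitened signal space and $P_V$ is the orthogonal projector onto a subspace $V$.

The difficulty is to show that nothing does better. Speciation happens at a finite time, and $Q$ may be tuned to that time. Moreover, in the regime of [1] this time is of order $\ln d$, while the dimension $d$ leaves room for long transients. The eigenvalues of $A$ alone therefore do not settle the question.

We obtain three results.

1. For every constant $Q$, in every dimension, transients improve on the decay $e^{-r_*t}$ of the signal by at most a factor linear in $t$ (Theorem 1). This fixes the shortest speciation time to leading order when the signal has a single large scale.
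2. For two classes in fixed dimension, away from resonance, the best transient gain converges to an explicit constant (Theorem 2). At resonance, the linear factor can occur.
3. For the high-dimensional Gaussian mixtures of Corollary 2, nearly optimal speciation is compatible with an asymptotically unchanged collapse time (Proposition 2).

Section II reviews earlier work. Section III sets up the model and constructs drifts adapted to the signal. Section IV states the results, and Section V discusses their limits. The main proofs are in the Appendices.

## II. Related Works

### A. Optimal Non-Reversible Drifts

Acceleration of Gaussian diffusions by anti-symmetric drifts goes back to Hwang, Hwang-Ma and Sheu [5]. The optimal gap was found in [4], and the same trace condition governs stabilization by rotation [6]. Guillin and Monmarché [7] also optimized the diffusion matrix. In that setting, Arnold and Signorello [8] showed that the prefactor can be brought arbitrarily close to one. Zhu et al. [9] identified triangular drifts as the gap-optimal perturbations of least Frobenius norm.

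These works concern the worst initial condition, which is the case $\mathcal W=\mathbb R^d$ of (2). Our upper bounds apply the constructions of [4, 8, 9] inside a subspace. The contributions here are the optimization for a prescribed signal, the finite-time converse that holds uniformly in $Q$ and $d$, and the exact transient constant.

Two related ideas should also be credited. Duncan, Lelièvre and Pavliotis [10] studied non-reversible drifts for a given observable, with asymptotic variance as the objective. Fast relaxation of a state that has no overlap with the slowest mode is the strong Mpemba effect [11], and choosing the dynamics to produce it was studied for reaction networks in [12]. Our invariant subspaces use that mechanism.

### B. Transition Times in Diffusion Models

Speciation and collapse were analyzed for isotropic drift in [1]. Later work treats coupled modalities [13] and symmetric drifts designed to preserve mode separation [14].

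The closest work is [3], and we use its definitions of both transition times.

(1) *Speciation.* Ref. [3] gives a criterion for each $Q$ and solves it when the drift and the signal are simultaneously diagonalizable. We optimize that criterion over all $Q$, with no commutation assumption.

(2) *Collapse.* Ref. [3] argues from $\operatorname{Tr}A=\operatorname{Tr}U$ that $t_C$ is independent of $Q$. We neither use nor assert this for general $Q$. We prove an $O(1/d)$ estimate for the perturbations that we need.

## III. A Diffusion Model with Signal-Adapted Drift

### A. The Forward Process and the Speciation Criterion

The forward process is $dx=-Ax\,dt+\sqrt2\,dW_t$. Its accumulated noise has covariance $\Sigma_{\rm sto}(t)=U^{-1}-e^{-At}U^{-1}e^{-A^\top t}$. Let $\Sigma_{\rm B}\succeq0$ be the nonzero between-class covariance. Following [3], $t_S(Q)$ is the time at which the smallest eigenvalue of

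$$\widetilde M(t)=\Sigma_{\rm sto}(t)-e^{-At}\Sigma_{\rm B}e^{-A^\top t} \tag{3}$$

vanishes. We study

$$t_S^*=\inf_{Q=-Q^\top}t_S(Q).$$

Write $u_1\ge\dots\ge u_d>0$ for the eigenvalues of $U$, and put $\Delta=u_1-u_d$ and $\bar u=\operatorname{Tr}U/d$. In coordinates that whiten the stationary law, define

$$K=U^{1/2}QU^{1/2},\qquad T_t=e^{-t(U+K)},\qquad X=U^{1/2}\Sigma_{\rm B}U^{1/2}.$$

As $Q$ varies, $K$ ranges over all real anti-symmetric matrices. The *signal space* $\mathcal W$ is the range of $X$. It has dimension $p$ and orthogonal projector $\Pi$. The smallest and largest nonzero eigenvalues of $X$ are $\Lambda_-$ and $\Lambda_+$. For two classes with means $\pm m$, we have $\Sigma_{\rm B}=mm^\top$ and

$$\Lambda_\pm=\Lambda=m^\top Um,\qquad \mathcal W=\mathbb Rv,\qquad v=U^{1/2}m/\sqrt\Lambda .$$

Since $T_t=U^{1/2}e^{-At}U^{-1/2}$, the criterion becomes

$$U^{1/2}\widetilde M(t)U^{1/2}=I-T_t(I+X)T_t^\top .$$

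The operator norm satisfies $\|T_s\|\le e^{-u_ds}$. Hence $\|T_t(I+X)T_t^\top\|$ decreases strictly from $1+\Lambda_+$ to zero, and $t_S$ is the unique time at which it equals one. In particular,

$$t\ge t_S\ \Longrightarrow\ \Lambda_-\|T_t\Pi\|^2\le1, \tag{4}$$

$$e^{-2u_dt}+\Lambda_+\|T_t\Pi\|^2\le1\ \Longrightarrow\ t\ge t_S. \tag{5}$$

### B. Optimal Control on a Subspace

Let $U_\perp$ be the compression of $U$ to $\mathcal W^\perp$, with eigenvalues $\mu_1\ge\dots\ge\mu_{d-p}$. Ky Fan's maximum principle makes (2) explicit:

$$r_*=\max_{0\le j\le d-p}\frac{\operatorname{Tr}(\Pi U)+\mu_1+\dots+\mu_j}{p+j}. \tag{6}$$

Set $S=U-r_*I$, so that $\|S\|\le\Delta$. Then (6) is equivalent to the water-filling equation

$$\operatorname{Tr}(\Pi S)+\sum_j(\mu_j-r_*)_+=0. \tag{7}$$

Let $H_+$ and $H_-$ be the spectral subspaces of $U_\perp$ strictly above and strictly below $r_*$. The subspace $V_*=\mathcal W\oplus H_+$ attains (2), and we write $P_*$ for its projector. We call $(U,\mathcal W)$ **non-resonant** if no $\mu_j$ equals $r_*$. In that case $\mathbb R^d=V_*\oplus H_-$.

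Now take any $V\supseteq\mathcal W$, of dimension $k$ and mean curvature $r_V=\operatorname{Tr}(P_VU)/k$. It has an orthonormal basis with $\psi_i^\top U\psi_i=r_V$ for every $i$: choose one such unit vector and repeat on its orthogonal complement in $V$. For $\delta>0$, put $\lambda_i=1+\delta i/k$ and

$$K=\sum_{i\ne j}\frac{\lambda_j+\lambda_i}{\lambda_j-\lambda_i}\,(\psi_i^\top U\psi_j)\,\psi_i\psi_j^\top+P_VU(I-P_V)-(I-P_V)UP_V. \tag{8}$$

The sum is the construction of [4] inside $V$, with nearly equal weights as in [8]. The last two terms prevent the signal from leaving $V$.

**Proposition 1 (Signal-adapted drift).** *The matrix (8) is anti-symmetric and has rank at most $2k$. Its norm is bounded in terms of $k$, $\delta$ and $\Delta$ alone. For all $t\ge0$,*

$$\|T_t\Pi\|^2\le(1+\delta)e^{-2r_Vt}.$$

## IV. Optimal Transition Times

### A. The Speciation Transition

#### 1. General Speed Limit

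Our first theorem shows that no constant circulation improves substantially on (8) with $V=V_*$.

**Theorem 1 (Dimension-free speed limit).** *For every $d$, every $U\succ0$, every nonzero $\mathcal W$, every constant anti-symmetric $Q$ and every $t>0$,*

$$\|T_t\Pi\|\ \ge\ \frac{e^{-r_*t}}{e\,(1+2\Delta t)}. \tag{9}$$

*Moreover, if $\Lambda_->1$, then*

$$\ln\Lambda_--2\ln\!\Big(1+\frac{\Delta}{r_*}\ln\Lambda_-\Big)-2\ \le\ 2r_*t_S^*\ \le\ \ln\Lambda_+-\ln\!\big(1-\Lambda_+^{-u_d/r_*}\big). \tag{10}$$

Neither $d$, $p$ nor $\|Q\|$ appears in these bounds. Suppose that the spectrum of $U$ stays in a compact subset of $(0,\infty)$ and that $\Lambda_\pm\asymp\Lambda\to\infty$. Then (10) gives

$$t_S^*=\frac{\ln\Lambda}{2r_*}+O(\ln\ln\Lambda),$$

however fast the dimension grows.

The proof, in Appendix A, uses the Gramian of the signal's trajectory. A regularized projector onto its range obeys an exact trace identity. If the signal decayed too quickly, this projector would nearly contain $\mathcal W$ while having mean curvature above $r_*$, which (7) forbids.

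Constancy of $Q$ is essential. For $p=1$, a time-dependent circulation can turn $v$ onto the stiffest axis and then switch off, which gives the rate $u_1$.

#### 2. The Exact Transient Gain

For two classes, define the radii of two compact, possibly degenerate, ellipsoids:

$$\begin{aligned}
R_+&=\max\{|\xi|:\ \xi\in H_+,\ (v+\xi)^\top S(v+\xi)\le0\},\\
R_-&=\max\{|\zeta|:\ \zeta\in H_-,\ 2\zeta^\top Sv+\zeta^\top S\zeta\ge0\}.
\end{aligned} \tag{11}$$

Both sets contain the origin, because $v^\top Sv\le0$ by (7).

**Theorem 2 (Second-order term).** *Fix $U$ and a nonzero $X_0\succeq0$, and let $X=\Lambda X_0$ with $\Lambda\to\infty$.*

*(a) If $(U,\mathcal W)$ is non-resonant, then $t_S^*=\ln\Lambda/(2r_*)+O(1)$.*

*(b) If in addition $X_0=vv^\top$ with $|v|=1$, then*

$$t_S^*=\frac1{2r_*}\ln\frac{\Lambda}{1+R_+^2+R_-^2}+o(1). \tag{12}$$

*(c) For the resonant example $U=\begin{pmatrix}r&1\\1&r\end{pmatrix}$ with $r>1$ and $X_0=\operatorname{diag}(1,0)$, one has $r_*=r$ and*

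$$2r_*t_S^*=\ln\Lambda-2\ln\ln\Lambda+O(1).$$

Part (c) shows that the power of $t$ in (9) and the coefficient of the double logarithm in (10) are optimal.

The drifts that realize (12), constructed in Appendix B, stay bounded as $\Lambda\to\infty$. On $V_*$ they approach a single Jordan block, that is, an exceptional point of order $\dim V_*$. The two radii correspond to two mechanisms:

- The term $R_+$ comes from a slow oscillation in $V_*$, timed to bring the signal closest to the origin at speciation.
- The term $R_-$ comes from an exponentially small leak into the soft modes, tuned to cancel part of the remaining signal at that moment.

#### 3. Analysis in Special Cases

**Corollary 1 (Gap-optimal drifts).** *In the scaling of Theorem 2, every fixed $Q$ with spectral gap $\bar u$ satisfies $t_S(Q)/t_S^*\to r_*/\bar u$. This ratio exceeds one exactly when $U_\perp$ has an eigenvalue below $\bar u$. That holds whenever $U$ has more than $p$ eigenvalues below $\bar u$.*

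*Proof.* Since $\operatorname{Tr}A=d\bar u$, all eigenvalues of such a drift have real part $\bar u$. Hence $\ln\|T_t\Pi\|=-\bar ut+O(\ln t)$, and (4)–(5) give $t_S(Q)\sim\ln\Lambda/(2\bar u)$. Next,

$$\operatorname{Tr}P_V(U-\bar uI)=-\operatorname{Tr}P_{V^\perp}(U-\bar uI),$$

where $V^\perp$ is an arbitrary subspace of $\mathcal W^\perp$. This gives the criterion. The last claim follows from the interlacing inequality $\mu_{d-p}\le u_{d-p}$. ∎

Gap-optimal designs are thus usually suboptimal for speciation already at leading order, before transients are taken into account.

*Signal along a principal axis.* Suppose that $Uv=av$ with $a<u_1$, and that the pair is non-resonant. The reversible value from [3] is $t_S(0)=\ln(1+\Lambda)/(2a)$ in our normalization. Let $\mu$ be the smallest $\mu_j$ above $r_*$. Then $R_-=0$ and $R_+^2=(r_*-a)/(\mu-r_*)$, so

$$t_S^*=\frac1{2r_*}\ln\Big(\Lambda\,\frac{\mu-r_*}{\mu-a}\Big)+o(1). \tag{13}$$

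*One stiff direction.* Take $U=\operatorname{diag}(L,1,\dots,1)$ with $L>1$, and let $m$ lie along the second axis. As $\Lambda\to\infty$:

| Drift | Speciation time |
|---|---|
| Reversible | $\tfrac12\ln(1+\Lambda)$ |
| Fixed, gap-optimal | $(1+o(1))\,\dfrac{\ln\Lambda}{2+2(L-1)/d}$ |
| Speciation-optimal | $\dfrac{\ln(\Lambda/2)}{L+1}+o(1)$ |

For $d=L$, the ratio $r_*/\bar u$ exceeds $L/4$. Here (8) has rank two.

### B. High-Dimensional Gaussian Mixtures

Consider the data law $\frac12\mathcal N(m,\sigma^2I)+\frac12\mathcal N(-m,\sigma^2I)$ as $d\to\infty$. Theorem 1 applies to the usual scaling $\Lambda\asymp d$ because it is uniform in the dimension. Let $\varphi_j$ be orthonormal eigenvectors of $U$ for the eigenvalues $u_j$.

**Corollary 2 (Large dimension).** *Assume that the spectrum of $U$ stays in a compact subset of $(0,\infty)$, that $\Lambda\to\infty$, and that $v^\top Uv\to a$. Assume also that, for each fixed $j$, $u_j\to\nu_j$ and $v^\top\varphi_j\to0$. Then*

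$$t_S^*\sim\frac{\ln\Lambda}{2r_\infty},\qquad r_\infty=\sup_{j\ge0}\frac{a+\nu_1+\dots+\nu_j}{j+1}. \tag{14}$$

*Let $\nu_\infty=\lim_j\nu_j$ be the upper spectral edge. Then $r_\infty=\nu_\infty$ if*

$$\sum_j(\nu_j-\nu_\infty)\le\nu_\infty-a,$$

*and $r_\infty>\nu_\infty$ otherwise.*

Under these assumptions, a constant circulation asymptotically attains at least the upper edge of the spectrum as its speciation rate. Stiff outliers give a further gain exactly when their total excess over the edge is larger than the deficit of the signal.

### C. The Collapse Transition

For $n=e^{\alpha d}$ samples, the entropic criterion of [1, 3] defines $t_C$ by

$$s(t_C)-s_G(t_C)=\alpha. \tag{15}$$

Here $s$ is the entropy per coordinate of the noised data law, and $s_G$ is that of $\mathcal N(0,\Sigma_{\rm sto})$.

**Proposition 2 (Fast speciation with stable collapse).** *Under the assumptions of Corollary 2, fix $\alpha,\sigma,\varepsilon>0$. There are anti-symmetric matrices $Q_d$, with rank and norm bounded independently of $d$, such that for large $d$*

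$$t_S(Q_d)\le(1+\varepsilon)\,t_S^*,\qquad t_C(Q_d)=t_C(0)+O(1/d).$$

Corollary 2 and Proposition 2 are proved in Appendix C.

## V. Discussion

For a signal with one large scale, the fastest speciation under constant circulation is governed by the water-filling rate (6). The best leading-order strategy mixes the signal with the modes stiffer than $r_*$ and keeps it out of the softer ones. Transients shorten the time by at most a double logarithm. In fixed dimension and away from resonance they shorten it by a bounded amount, which (12) evaluates for two classes.

The results have several limits. The designs require knowledge of the signal space, and the gain in (12) requires fine tuning. We have not determined the additive constant for $p>1$, nor the second-order term at every resonance. When $\ln\Lambda_+$ and $\ln\Lambda_-$ differ at leading order, as for strongly hierarchical classes, the bounds in (10) remain valid but do not match. Finally, the results concern continuous time and say nothing about the number of steps used by a discretized sampler.

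## References

1. G. Biroli, T. Bonnaire, V. de Bortoli and M. Mézard, *Dynamical regimes of diffusion models*, Nat. Commun. **15**, 9957 (2024).
2. G. Raya and L. Ambrogioni, *Spontaneous symmetry breaking in generative diffusion models*, NeurIPS (2023).
3. H. Lu and Y. Tang, *Steering dynamical regimes of diffusion models by breaking detailed balance*, arXiv:2602.15914.
4. T. Lelièvre, F. Nier and G. A. Pavliotis, *Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion*, J. Stat. Phys. **152**, 237 (2013).
5. C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu, *Accelerating Gaussian diffusions*, Ann. Appl. Probab. **3**, 897 (1993).
6. H. Crauel, T. Damm and A. Ilchmann, *Stabilization of linear systems by rotation*, J. Differential Equations **234**, 412 (2007).
7. A. Guillin and P. Monmarché, *Optimal linear drift for the speed of convergence of an hypoelliptic diffusion*, arXiv:1604.07295.
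8. A. Arnold and B. Signorello, *Optimal non-symmetric Fokker–Planck equation for the convergence to a given equilibrium*, arXiv:2106.15742.
9. Q. J. Zhu, Y. Marzouk, K. Spiliopoulos and B. Zhang, *Optimizing irreversible perturbations of the unadjusted Langevin algorithm*, arXiv:2606.05324.
10. A. B. Duncan, T. Lelièvre and G. A. Pavliotis, *Variance reduction using nonreversible Langevin samplers*, J. Stat. Phys. **163**, 457 (2016).
11. I. Klich, O. Raz, O. Hirschberg and M. Vucelja, *Mpemba index and anomalous relaxation*, Phys. Rev. X **9**, 021060 (2019).
12. S. Bera, M. R. Walker and M. Vucelja, *Effect of dynamics on anomalous thermal relaxations and information exchange*, arXiv:2308.04557.
13. E. Albrychiewicz, A. Franco Valiente and L.-C. Chen, *Dynamical regimes of multimodal diffusion models*, arXiv:2602.04780.
14. M. Taheri, *Structured drift design for denoising diffusion models*, arXiv:2606.03360.
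15. C. Van Loan, *The sensitivity of the matrix exponential*, SIAM J. Numer. Anal. **14**, 971 (1977).

## Appendix A: Derivation of the Speed Limit

We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm.

### 1. Proof of Proposition 1

The matrix (8) is anti-symmetric, and its range lies in $V+UV$. The norm bound follows from $|\psi_i^\top U\psi_j|\le\Delta$ for $i\ne j$ and $\|P_VU(I-P_V)\|\le\Delta$.

We have $(I-P_V)(U+K)P_V=0$, so $V$ is invariant. In the basis $(\psi_i)$, the restriction $C$ of $U+K-r_VI$ has zero diagonal, and

$$\lambda_iC_{ij}=\frac{2\lambda_i\lambda_j}{\lambda_j-\lambda_i}\,\psi_i^\top U\psi_j\qquad(i\neq j).$$

This expression is anti-symmetric in $i,j$. Hence $\sum_i\lambda_ix_i^2$ is conserved by $\dot x=-Cx$. Since $1\le\lambda_i\le1+\delta$, we get $\|e^{-tC}\|^2\le1+\delta$. The claim follows because $\mathcal W\subseteq V$. ∎

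### 2. Two Trace Lemmas

The first lemma is a stable form of the maximality of $r_*$.

**Lemma 1.** *Let $P$ be Hermitian on $\mathbb C^d$ with $0\preceq P\preceq I$, and put $\theta=\operatorname{Tr}\Pi(I-P)$. Then*

$$\operatorname{Tr}(SP)\le2\Delta\sqrt{p\,\theta}.$$

*In the non-resonant case, $\theta=0$ and $\operatorname{Tr}(SP)\ge0$ together imply $P=P_*$.*

*Proof.* Put $\Pi'=I-\Pi$, $Z=I-P$ and $P'=\Pi+\Pi'P\Pi'$. Let $P_{jj}\in[0,1]$ be the diagonal entries of $P$ along an orthonormal eigenbasis of $U_\perp$. By (7),

$$\operatorname{Tr}(SP')=\operatorname{Tr}(\Pi S)+\sum_j(\mu_j-r_*)P_{jj}\le0. \tag{A1}$$

Also $P'-P=Z\Pi+\Pi Z\Pi'$. Each term has rank at most $p$. Each has Frobenius norm at most $\|Z\Pi\|_F\le\sqrt\theta$, because $Z^2\preceq Z$. Thus $\|P'-P\|_1\le2\sqrt{p\theta}$, and the inequality follows from $\|S\|\le\Delta$.

If $\theta=0$, then $P=P'$. In the non-resonant case, equality in (A1) forces $P_{jj}=1$ on $H_+$ and $P_{jj}=0$ on $H_-$. Since $0\preceq P\preceq I$, this gives $P=P_*$. ∎

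The second lemma turns decay at a single time into a matrix to which Lemma 1 applies.

**Lemma 2.** *For every real matrix $C$ and every $t>0$, there is a real symmetric $P$ with $0\preceq P\preceq I$ such that*

$$\operatorname{Tr}(CP)\ge0,\qquad \operatorname{Tr}\Pi(I-P)\le\|e^{-tC}\Pi\|_F^2 .$$

*Proof.* Define

$$G=\int_0^te^{-sC}\,\Pi\, e^{-sC^\top}ds,\qquad E=e^{-tC}\,\Pi\, e^{-tC^\top}.$$

Then $CG+GC^\top=\Pi-E$ and $\operatorname{Tr}E=\|e^{-tC}\Pi\|_F^2$.

For $\eta>0$, let $P_\eta=G(G+\eta I)^{-1}$, so that $I-P_\eta=\eta(G+\eta I)^{-1}$. Multiply the Lyapunov identity by $I-P_\eta$ and take the trace:

$$2\eta\operatorname{Tr}(CP_\eta)=\operatorname{Tr}\Pi(I-P_\eta)-\operatorname{Tr}E(I-P_\eta). \tag{A2}$$

Whenever $\operatorname{Tr}(CP_\eta)\le0$, this gives $\operatorname{Tr}\Pi(I-P_\eta)\le\operatorname{Tr}E$. Since $\operatorname{Tr}(CP_\eta)$ is continuous in $\eta$, there are three cases.

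- It vanishes at some $\eta$. Take $P=P_\eta$.
- It is always negative. Letting $\eta\to\infty$ gives $p\le\operatorname{Tr}E$, so $P=0$ works.
- It is always positive. Take $P=\lim_{\eta\downarrow0}P_\eta$, the projector onto the range of $G$. If $Gx=0$, then $\Pi e^{-sC^\top}x=0$ on $[0,t]$, so $\Pi x=0$. The range of $G$ therefore contains $\mathcal W$, and $\operatorname{Tr}\Pi(I-P)=0$. ∎

### 3. Proof of Theorem 1

Apply Lemma 2 to $C=S+K-t^{-1}I$, and put $\vartheta=p^{-1}\operatorname{Tr}\Pi(I-P)\in[0,1]$. Since $e^{-tC}=e^{r_*t+1}T_t$,

$$\sqrt\vartheta\le e^{r_*t+1}\|T_t\Pi\|.$$

We have $\operatorname{Tr}(KP)=0$ and $\operatorname{Tr}P\ge p(1-\vartheta)$. The two lemmas then give

$$\frac{p(1-\vartheta)}t\le\frac{\operatorname{Tr}P}t\le\operatorname{Tr}(SP)\le2\Delta p\sqrt\vartheta .$$

Using $1-\vartheta\ge1-\sqrt\vartheta$, we obtain $\sqrt\vartheta\ge(1+2\Delta t)^{-1}$. This proves (9).

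By (4) and (9), every $Q$ satisfies

$$2r_*t_S\ge\ln\Lambda_--2\ln(1+2\Delta t_S)-2 .$$

If $2r_*t_S\le\ln\Lambda_-$, substitute this bound inside the logarithm to get the lower bound in (10). Otherwise that lower bound is immediate.

For the upper bound, use Proposition 1 with any $V\supseteq\mathcal W$. Put $\Lambda'=(1+\delta)\Lambda_+$ and $q=(\Lambda')^{-u_d/r_V}$. At $t=(2r_V)^{-1}\ln[\Lambda'/(1-q)]$, the two terms in (5) are at most $q$ and $1-q$. Therefore

$$t_S(Q)\le\frac1{2r_V}\ln\frac{\Lambda'}{1-q}. \tag{A3}$$

Take $V=V_*$ and let $\delta\downarrow0$. ∎

## Appendix B: Derivation of the Transient Gain

In Sections B.1–B.3, the pair $(U,\mathcal W)$ is fixed and non-resonant, and $k=\dim V_*$. Define

$$\rho(t)=\inf_{K=-K^\top}\|e^{-t(S+K)}\Pi\|=e^{r_*t}\inf_K\|T_t\Pi\|.$$

Proposition 1 gives $\rho\le1$. Let

$$\mathcal C=\{w\in\mathbb C^d:\ |w|=1,\ w^*Sw=0,\ (P_*w)^*S(P_*w)=0\},\qquad c_*=\min_{w\in\mathcal C}|\Pi w|.$$

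The set $\mathcal C$ is compact, and it is nonempty because $\operatorname{Tr}(P_*S)=0$. Suppose that $w\in\mathcal C$ had $\Pi w=0$. The last condition would force its $H_+$ component to vanish, and then $w^*Sw=0$ would force its $H_-$ component to vanish. Hence $c_*>0$.

### 1. Lower Bound

**Lemma 3.** $\liminf_{t\to\infty}\rho(t)\ge c_*$.

*Proof.* Choose $t_n\to\infty$ and $B_n=S+K_n$ such that $\epsilon_n=\|e^{-t_nB_n}\Pi\|$ tends to the lower limit. The matrices $K_n$ need not be bounded.

Put $B_n$ in complex upper triangular Schur form, with eigenvalues $\lambda_{n,i}$ ordered by decreasing real part. The Hermitian part of $B_n$ is $S$. So the real parts lie in $[-\Delta,\Delta]$, and the entries above the diagonal are twice those of $S$ in the Schur basis. In particular, these entries are bounded uniformly in $n$.

Pass to a subsequence along which all the real parts converge, and let $\ell$ of the limits be nonnegative. Let $P_n$ project onto the first $\ell$ Schur vectors. We may assume that $P_n\to P$.

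We use the following bound [15]. If $D$ is upper triangular of size at most $d$, with strictly upper triangular part $D'$, then

$$\|e^{tD}\|\le e^{t\max_i\operatorname{Re}D_{ii}}\sum_{j=0}^{d-1}\frac{(t\|D'\|)^j}{j!}.$$

Let $D_n$ be the lower right block of $B_n$, of size $d-\ell$. The range of $P_n$ is invariant, so $(I-P_n)e^{-t_nB_n}=e^{-t_nD_n}(I-P_n)$. The eigenvalues of $D_n$ have real parts with negative limits. Hence, for some $\beta>0$,

$$\|(I-P_n)\Pi\|\le\epsilon_n\|e^{t_nD_n}\|=O(e^{-\beta t_n}). \tag{B1}$$

If $\ell=d$, the left side is zero.

It follows that $\operatorname{Tr}\Pi(I-P)=0$. Also $\operatorname{Tr}(SP)=\lim_n\sum_{i\le\ell}\operatorname{Re}\lambda_{n,i}\ge0$. Lemma 1 gives $P=P_*$ and $\ell=k$.

Write $\lambda_n=\lambda_{n,k}$. Applying Lemma 1 to $P_n$ and using (B1),

$$k\operatorname{Re}\lambda_n\le\operatorname{Tr}(SP_n)\le O(e^{-\beta t_n}).$$

The limit of $\operatorname{Re}\lambda_n$ is nonnegative, so it is zero. Moreover $\limsup_n t_n\operatorname{Re}\lambda_n\le0$.

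Let $w_n$ be a unit vector with $w_n^*B_n=\lambda_nw_n^*$. Then

$$\epsilon_n\ge e^{-t_n\operatorname{Re}\lambda_n}|\Pi w_n|. \tag{B2}$$

Using $P_nB_nP_n=B_nP_n$, we also have

$$w_n^*Sw_n=\operatorname{Re}\lambda_n,\qquad (P_nw_n)^*S(P_nw_n)=|P_nw_n|^2\operatorname{Re}\lambda_n.$$

Every limit point of $(w_n)$ therefore lies in $\mathcal C$, and (B2) gives $\lim\epsilon_n\ge c_*$. ∎

### 2. Attainment for Two Classes

**Lemma 4.** *If $\mathcal W=\mathbb Rv$, then $c_*^{-2}=1+R_+^2+R_-^2$ and $\rho(t)\to c_*$.*

*Proof.* **Step 1: the value of $c_*$.** Each element of $\mathcal C$ is proportional to $v+\xi+\zeta$, with $\xi$ and $\zeta$ in the complexifications of $H_+$ and $H_-$. Since $\zeta^*S\xi=0$, the constraints separate:

$$(v+\xi)^*S(v+\xi)=0,\qquad 2\operatorname{Re}\zeta^*Sv+\zeta^*S\zeta=0. \tag{B3}$$

In a real eigenbasis of $U_\perp$, replace each coordinate of $\xi$ and $\zeta$ by plus or minus its modulus. Choose the signs to minimize the linear term for $\xi$ and to maximize it for $\zeta$. This preserves the lengths and gives real vectors that are admissible in (11). Thus $c_*^{-2}\le1+R_+^2+R_-^2$.

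Conversely, maximizers in (11) lie on the boundaries of their ellipsoids, so they satisfy (B3). This also holds when $H_-=0$, and when $H_+=0$ because then $v^\top Sv=0$ by (7). The formula for $c_*$ follows.

Fix real maximizers $\xi,\zeta$, and put $w_1=v+\xi$ and $w=w_1+\zeta$. By Lemma 3, it remains to construct $K_t$ with $|e^{-t(S+K_t)}v|\to1/|w|$. Block indices 1 and 2 refer to $V_*$ and $H_-$. If $H_-=0$, all objects involving the second block are omitted.

**Step 2: a Jordan block.** We have $\operatorname{Tr}S_{11}=0$ and $w_1^\top Sw_1=0$. So $V_*$ has an orthonormal basis with $\psi_k=w_1/|w_1|$ and $\psi_i^\top S\psi_i=0$ for all $i$. Let $N$ be strictly upper triangular in this basis, with $N_{ij}=2\psi_i^\top S\psi_j$ for $i<j$. Its symmetric part is $S_{11}$, and $w_1^\top N=0$.

No entry $N_{i,i+1}$ vanishes. Otherwise the form $S$ would vanish on a plane in $V_*$. That plane would contain a nonzero vector of the hyperplane $H_+$, where $S$ is positive definite.

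Thus $N$ is similar to a single Jordan block. Since $w_1^\top v=1$, the vector $v$ lies outside the range of $N$ and is cyclic. Consequently:

(i) Every $y\in V_*$ with $w_1^\top y=1$ equals $f(N)v$ for a real polynomial $f$ with $f(0)=1$.

Next, consider the map $J\mapsto(\operatorname{Tr}(N+J)^j)_{j=2}^k$ on real anti-symmetric matrices. Its derivative at zero is onto. Otherwise a nontrivial combination of $N,\dots,N^{k-1}$ would be symmetric. Being nilpotent, it would vanish, contradicting the independence of these powers. The implicit function theorem and Newton's identities now give:

(ii) Let $S'_t\to S_{11}$ be symmetric. Let $\chi_t\to z^k$ be real monic polynomials of degree $k$ whose roots sum to $\operatorname{Tr}S'_t$. For large $t$, there are real matrices $C_t\to N$ with symmetric part $S'_t$ and characteristic polynomial $\chi_t$.

For $k=1$, both statements are immediate.

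**Step 3: the soft block.** The vector $2S_{21}w_1+S_{22}\zeta$ is orthogonal to $\zeta$ by (B3). It vanishes if $\zeta=0$, because $R_-=0$ forces $S_{21}v=0$, and $S_{21}\xi=0$. Hence there is an anti-symmetric $K_2$ on $H_-$ with

$$K_2\zeta=2S_{21}w_1+S_{22}\zeta .$$

Put $D=S_{22}+K_2$, so that $\zeta^\top D=-2w_1^\top S_{12}$. Since $S_{22}\prec0$, the matrix $D$ is invertible, and its spectrum is disjoint from that of $N$. The Sylvester equation

$$YD-NY=2S_{12}$$

therefore has a unique solution. Multiplying it by $w_1^\top$ gives $w_1^\top Y=-\zeta^\top$. Set

$$g=\zeta/|w|^2,\qquad y=w_1/|w|^2-Yg .$$

Then $w_1^\top y=1$, and (i) supplies $f$ with $f(N)v=y$ and $f(0)=1$.

**Step 4: the leak.** For small $h\in H_-$, let $O_h$ be the plane rotation taking $v$ to $v_h=\sqrt{1-|h|^2}\,v+h$. It is continuous in $h$, and $\|O_h-I\|=O(|h|)$. Put

$$S^h=O_hSO_h^\top,\qquad D^h=S^h_{22}+K_2 .$$

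On a small closed ball, $S^h_{22}\preceq-\beta I$ for some $\beta>0$, so $\|e^{tD^h}\|\le e^{-\beta t}$. For large $t$, the map $h\mapsto e^{tD^h}g$ sends this ball into itself. Brouwer's theorem gives $h=h(t)$ with

$$e^{-tD^h}h=g,\qquad |h|\le e^{-\beta t}|g|. \tag{B4}$$

**Step 5: the slow oscillation.** Choose a set of $k$ distinct integers that is symmetric about zero. For each $j$ in it and for large $t$, the map $z\mapsto(2\pi ij-\ln f(z))/t$ is a contraction of a fixed small disc around zero. Its fixed point satisfies

$$e^{-tz_j}=f(z_j),\qquad z_j=2\pi ij/t+O(t^{-2}),\qquad z_{-j}=\overline{z_j}.$$

The number $s_t=k^{-1}\big(\sum_jz_j-\operatorname{Tr}S^h_{11}\big)$ is real and is $O(t^{-2})$.

By (ii), there are $C_t\to N$ with symmetric part $S^h_{11}$ and eigenvalues $z_j-s_t$. The matrix $C_t+s_tI$ has simple spectrum, on which $e^{-tz}$ and $f(z)$ agree. Therefore

$$e^{-tC_t}=e^{ts_t}f(C_t+s_tI)\longrightarrow f(N). \tag{B5}$$

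**Step 6: assembly.** The matrix

$$B_t=\begin{pmatrix}C_t&2S^h_{12}\\0&D^h\end{pmatrix}$$

has symmetric part $S^h$. Let $Y_t\to Y$ solve $Y_tD^h-C_tY_t=2S^h_{12}$. Then $B_t(Y_tz,z)=(Y_tD^hz,D^hz)$ for $z\in H_-$. By (B4) and (B5),

$$e^{-tB_t}v_h=\Big(e^{-tC_t}\big(\sqrt{1-|h|^2}\,v-Y_th\big)+Y_tg,\ g\Big)\longrightarrow(y+Yg,\ g)=\frac{w}{|w|^2}.$$

Finally, $O_h^\top B_tO_h=S+K_t$, where $K_t$ is anti-symmetric and converges. We conclude that $|e^{-t(S+K_t)}v|=|e^{-tB_t}v_h|\to1/|w|$. ∎

### 3. Proof of Theorem 2(a) and (b)

By (10), $t_S(Q)\to\infty$ uniformly in $Q$ as $\Lambda\to\infty$. Equation (4) and Lemma 3 then give

$$2r_*t_S^*\ge\ln(c_*^2\Lambda_-)-o(1).$$

Together with the upper bound in (10), this proves (a).

For (b), fix $\delta>0$ and take $t=(2r_*)^{-1}\ln(c_*^2\Lambda)+\delta$. With $K_t$ from Lemma 4, the left side of the condition in (5) tends to $e^{-2r_*\delta}<1$. Hence $t_S^*\le t$ for large $\Lambda$. Since $\delta$ is arbitrary, (12) follows. ∎

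### 4. Proof of Theorem 2(c)

Here $v=(1,0)^\top$ and $v^\top Uv=\mu_1=r$, so $r_*=r$. Given $t$, put $\omega=\pi/(2t)$ and $\kappa=\sqrt{1+\omega^2}$, and choose $K$ so that

$$S+K=\begin{pmatrix}0&1+\kappa\\1-\kappa&0\end{pmatrix}.$$

Its square is $-\omega^2I$, so $e^{-t(S+K)}=-(S+K)/\omega$. Thus

$$|T_tv|=e^{-rt}\frac{\omega}{1+\kappa}\le\frac{\pi}{4t}e^{-rt}.$$

The condition in (5) therefore holds at $2rt=\ln\Lambda-2\ln\ln\Lambda+c$, for a large constant $c$ and all large $\Lambda$. The matching lower bound is (10). ∎

## Appendix C: The High-Dimensional Limit

### 1. Proof of Corollary 2

Fix $j$. Interlacing gives $\mu_j\le u_j$. For large $d$, the vectors $\varphi_i-(v^\top\varphi_i)v$ with $i\le j$ span a $j$-dimensional subspace of $v^\perp$. On it, the Rayleigh quotient of $U$ is at least $u_j-o(1)$. By the min–max principle, $\mu_j\to\nu_j$.

Each fixed term of (6) thus converges to the corresponding term of (14), and $\liminf r_*\ge r_\infty$.

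For the opposite bound, fix $J$. Every term of (6) with $j>J$ is at most the larger of the $J$th term and $\mu_{J+1}$. Hence $\limsup r_*\le\max(r_\infty,\nu_{J+1})$. Cesàro convergence gives $r_\infty\ge\nu_\infty$, so letting $J\to\infty$ yields $r_*\to r_\infty$. Now (10) implies (14).

The threshold follows from the identity

$$\frac{a+\sum_{i\le j}\nu_i}{j+1}-\nu_\infty=\frac{\sum_{i\le j}(\nu_i-\nu_\infty)-(\nu_\infty-a)}{j+1}.\qquad∎$$

### 2. Proof of Proposition 2

Choose a fixed $j$ whose term in (14) exceeds $r_\infty/(1+\varepsilon)$. Let $V$ be spanned by $v$ and the top $j$ eigenvectors of $U_\perp$, and use (8) with $\delta=1$. By Proposition 1, both $K$ and $Q_d=U^{-1/2}KU^{-1/2}$ have bounded rank and norm. The claim about $t_S$ follows from (A3) and Corollary 2.

For the collapse time, let $\mathcal I_Q(t)=d\,[s(t)-s_G(t)]$. This is the mutual information between the data point and its noised version. It is continuous in $t$, and it is non-increasing by data processing. The entropy of the mixture exceeds that of one component by an amount in $[0,\ln2]$. In whitened coordinates, this gives

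$$\mathcal I_Q(t)=\frac12\ln\frac{\det(I-T_tT_t^\top+\sigma^2T_tUT_t^\top)}{\det(I-T_tT_t^\top)}+O(1). \tag{C1}$$

Duhamel's formula gives $\|T_t-e^{-tU}\|_1\le t\|K\|_1$, and $\|K\|_1$ is bounded in $d$. Both matrices in (C1) are bounded below by $(1-e^{-2u_dt})I$. For symmetric $M,M'\succeq cI$, integration along the segment between them gives

$$|\ln\det M-\ln\det M'|\le\|M-M'\|_1/c .$$

So for both $Q=Q_d$ and $Q=0$, uniformly on compact subsets of $t>0$,

$$\frac{\mathcal I_Q(t)}d=F_d(t)+O(1/d),\qquad F_d(t)=\frac1{2d}\sum_{i=1}^d\ln\Big(1+\frac{\sigma^2u_i}{e^{2u_it}-1}\Big).$$

The spectral bounds provide $0<t_1<t_2$ and $c>0$, independent of $d$, such that $F_d(t_1)>2\alpha$, $F_d(t_2)<\alpha/2$ and $F_d'\le-c$ on $[t_1,t_2]$. For large $d$, equation (15) therefore has a solution for either drift, and every solution lies in this interval. Each solution is within $O(1/d)$ of the root of $F_d=\alpha$. Hence $t_C(Q_d)-t_C(0)=O(1/d)$. ∎
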